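# Certifying Compressed Quantum Tomography: Spectral Error Bounds, Sample Complexity, and Adaptive Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking an estimate of a quantum state ought to be easier than finding it, and an eigenvalue of the estimate ought to matter less the smaller it is. We make both expectations quantitative for two-outcome Pauli measurements. For every spectrum of a known $d$-dimensional state $\sigma$ with typical eigenvectors, we determine up to logarithmic factors how many copies of an unknown state are needed to estimate its fidelity with $\sigma$ to within $\varepsilon$.

For rank $r\ge2$ the worst case is $dr^3/\varepsilon^4$ copies. This improves the bound of Flammia, Gross, Liu and Eisert by a factor $r^2$, and shows that their fourth power of $\varepsilon$ is unavoidable. Uniformly random Pauli observables attain the upper bound. The lower bound holds for all adaptive protocols, and nearly $dr^3$ copies are needed even to tell fidelity $0.99$ from fidelity $0.01$.

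Finally, the same method shows that, unless $r$ is very small, deciding whether a state has rank $r$ takes nearly as many copies as reconstructing it.

## I. Introduction

Compressed tomography reconstructs an $n$-qubit state of rank $r$ from Pauli observables, using about $r^2d^2$ copies, where $d=2^n$ [1, 2]. Since the state might not have low rank, the output $\sigma$ has to be checked. Flammia, Gross, Liu and Eisert [1] do this by extending direct fidelity estimation [3, 4] to mixed targets. With no assumption on the true state $\rho$, they estimate $F(\rho,\sigma)$ to within $\varepsilon$, with failure probability $\delta$, from
$$O\big(r^5\varepsilon^{-4}\,[\,d\log(r^2/\delta)+r^2/\delta\,]\big)$$
copies. They suggest that one factor of $r$ might be saved, and leave open whether another protocol could avoid $\varepsilon^{-4}$.

The rank is a crude description of a tomographic estimate, whose eigenvalues usually decay. We therefore ask: *which eigenvalues of an estimate make it expensive to certify, and by how much?*

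Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sigma$. For each power of two $q<r$, put $w_q=q\lambda_{q+1}$. This bounds the total weight of the eigenvalues with index in $(q,2q]$. The answer is
$$T_\sigma(\varepsilon)=\frac d{\varepsilon^2}+\frac d{\varepsilon^4}\,\max\{q^3w_q^2:\ w_q\ge\varepsilon^2\},\tag{1}$$
where an empty maximum is zero.

*The cost of each spectrum.* Let $t^*(\sigma,\varepsilon)$ be the least number of copies with which an adaptive Pauli protocol estimates $F(\rho,\sigma)$ to within $\varepsilon$, with probability $2/3$, for every $\rho$. For large $d$ and $\varepsilon\le1/C$ we prove
$$\frac{T_\sigma(C\varepsilon)}{C\log d\,\log^5(2r)}\ \le\ t^*(\sigma,\varepsilon)\ \le\ T_\sigma\Big(\frac{\varepsilon}{C\log 2r}\Big).\tag{2}$$
The upper bound holds for every eigenbasis. The lower bound holds for all but a fraction $1/d$ of eigenbases. Some examples follow.

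| Spectrum of $\sigma$ | Order of $T_\sigma(\varepsilon)$ |
|---|---|
| $(1-\lambda,\lambda)$ with $\lambda\le1/2$ | $d/\varepsilon^2+d\lambda^2/\varepsilon^4$ |
| $\lambda_i\propto i^{-\beta}$ with $\beta\ge5/2$ | $d/\varepsilon^4$ |
| $\lambda_i\propto i^{-\beta}$ with $1<\beta<5/2$ and $r\ge\varepsilon^{-2/(\beta-1)}$ | $d/\varepsilon^{6/(\beta-1)}$ |
| $r\ge2$ equal eigenvalues | $dr^3/\varepsilon^4$ |

*The worst case.* Every target of rank $r$ can be certified with $O(dr^3/\varepsilon^4)$ copies, with no logarithmic factor. At fixed accuracy, certification thus costs about a fraction $r/d$ of tomography. The bound of Ref. [1] gives a saving only for $r$ below about $d^{1/3}$.

*Crude certificates are no cheaper.* For $r$ equal eigenvalues, the factor $r^3$ is needed even to separate fidelity near one from fidelity near zero. This remains true if $\rho$ is promised to lie in the support of $\sigma$.

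*The low-rank hypothesis.* The error bounds of Ref. [1] involve the weight of $\rho$ outside its $r$ largest eigenvalues. For $C\log^8d\le r\le d/8$, we show that estimating this one number takes $r^2d^2/\varepsilon^2$ copies, up to logarithms.

### A. Related Work

To our knowledge, Ref. [1] has remained the best bound for mixed targets in this measurement model. For pure targets, Fawzi, Oufkir and Salzmann [5] give target-dependent bounds, including a nearly tight lower bound for Haar-random states. The first term of (1) is the familiar pure-state cost. Lower bounds for tomography with two-outcome measurements appear in Refs. [1, 6]. They count the bits needed to describe a state, so they do not apply to estimating a single number.

With unrestricted joint measurements, Wang [7] estimates the fidelity to a rank-$r$ target from $O(r^2/\varepsilon^2)$ copies, and Lee and Jo [8] prove a nearly matching lower bound. Our result shows that the Pauli restriction changes the exponents of both $r$ and $\varepsilon$. Pauli basis measurements, which return $n$ bits per copy, are studied in Ref. [9]. Testing whether $\rho$ is *exactly* $\sigma$ is an easier task. It has been treated spectrum by spectrum in trace distance [10], and with rank dependence in fidelity [11].

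Our estimator starts from standard linear inversion [12, 13]. The lower bound uses moment matching, as in classical support-size estimation [14, 15], and the two measures in Lemma 6 follow the construction of Wu and Yang [15]. Lemma 7 is a relative of the description of free cumulants by cycles of matrix entries [16]. Random variables whose higher moments vanish are a known device for removing repeated indices [17]. The new step is to deform a spectrum with its low moments held fixed, and to write the resulting change in any adaptive experiment as a high power of a matrix martingale.

### B. Notation and Outline

A protocol measures one Pauli observable $P$ on each copy and sees $b\in\{\pm1\}$ with mean $\operatorname{Tr}(P\rho)$. Each choice may depend on earlier outcomes.

We write $\sigma=\sum_i\lambda_iv_iv_i^\dagger$, where $v_1,\dots,v_d$ is an orthonormal basis and $\operatorname{Tr}\sigma=1$. The compression of a matrix $X$ to the span of $v_1,\dots,v_q$ is $X^{(q)}$. The letter $q$ always denotes a power of two. Logarithms are natural, and $c,C$ are positive constants that may change from line to line.

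For $A,B\succeq0$, let $f(A,B)=\operatorname{Tr}(\sqrt BA\sqrt B)^{1/2}$ and $F=f^2$. The function $f$ is symmetric, additive over direct sums, and at most $(\operatorname{Tr}A\operatorname{Tr}B)^{1/2}$. It is monotone and subadditive in each argument, because $G\mapsto\operatorname{Tr}\sqrt G$ has these properties (subadditivity is Rotfel'd's inequality [18]).

Section II proves the upper bounds and Section III the lower bounds. Section IV treats the low-rank hypothesis, and Section V concludes.

## II. Theory

### A. Random Pauli Measurements

Measure an independent, uniformly random Pauli observable $P_\tau$ on each of $t$ copies, with outcomes $b_\tau$. For $\delta\le1/3$, define
$$Y=\frac dt\sum_{\tau=1}^tb_\tau P_\tau,\qquad \eta_q=\sqrt{\frac{d\,(q+\log(1/\delta))}{t}}.$$
Note that $\eta_q\le\eta_{2q}\le\sqrt2\,\eta_q$.

**Lemma 1.** *With probability at least $1-\delta$, we have $\|(Y-\rho)^{(q)}\|\le C_0\eta_q$ for all $q\le d$ with $\eta_q\le1$. Here $C_0$ is an absolute constant.*

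**Proof.** For a unit vector $v$, the variable $d\,b_\tau\, v^\dagger P_\tau v$ has mean $v^\dagger\rho v$ and is bounded by $d$. Its second moment is $\sum_P(v^\dagger Pv)^2=d$. By Bernstein's inequality,
$$|v^\dagger(Y-\rho)v|\le C\big(\sqrt{du/t}+du/t\big)$$
except with probability $2e^{-u}$. Take $u=7q+\log(1/\delta)$, and apply the union bound over a $1/4$-net of the unit sphere of $\mathbb C^q$ with at most $9^{2q}$ points. The operator norm is at most twice the maximum over the net. The failure probabilities sum over $q$ to less than $\delta$. $\square$

### B. Estimating the Fidelity

Let $m$ be the largest power of two with $m<2r$ and $m\eta_m\le1$. (If there is none, then $\eta_1>1$ and the bound below is trivial.) Find any matrix $\hat X$ on the span of $v_1,\dots,v_m$ such that
$$\hat X\succeq0,\qquad\operatorname{Tr}\hat X\le1,\qquad\|(\hat X-Y)^{(q)}\|\le C_0\eta_q\quad\text{for all }q\le m.\tag{3}$$
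Output $\hat F=F(\hat X,\sigma)$.

Problem (3) is a semidefinite program in an $m\times m$ matrix. On the event of Lemma 1 it is feasible, since $\rho^{(m)}$ is a solution.

### C. Error Bounds

**Theorem 2.** *For all states $\rho$ and $\sigma$, with probability at least $1-\delta$,*
$$|\hat F-F(\rho,\sigma)|\le C\Big[\eta_1+\sum_{q<r}\sqrt{w_q\min\{1,q\eta_q\}}\Big].$$

The proof rests on a continuity bound that treats each dyadic block of eigenvalues at its own noise level.

**Lemma 3.** *Let $X,X'\succeq0$ act on the span of $v_1,\dots,v_m$ and have trace at most one. Suppose that $\|(X'-X)^{(q)}\|\le2C_0\eta_q$ for all $q\le m$. Then*
$$|F(X',\sigma)-F(X,\sigma)|\le C(\eta_1+\Phi),\qquad\Phi=\sum_{q<m}\sqrt{w_q\,q\eta_q}.$$

**Proof.** By symmetry it is enough to bound $F(X',\sigma)$ from above. Let block $0$ be the index $1$, and let block $l\ge1$ consist of the indices in $(2^{l-1},2^l]$. Put $\Delta=X'-X$ and $e_l=2C_0\eta_{2^l}$. For $j\le l$, the block $\Delta_{jl}$ has rank at most $2^j$ and norm at most $e_l\le2^{(l-j)/2}e_j$.

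For any matrix $M$ and any $\alpha>0$, the singular value decomposition gives
$$\begin{pmatrix}0&M\\M^\dagger&0\end{pmatrix}\preceq\alpha|M^\dagger|\oplus\alpha^{-1}|M|.$$
Apply this to each $\Delta_{jl}$ with $j<l$, taking $\alpha=2^{j-l}$. We obtain
$$\Delta\preceq\bigoplus_lD_l,\qquad D_l=4e_lI+\sum_{j<l}2^{l-j}|\Delta_{jl}|.$$
By subadditivity,
$$\operatorname{Tr}\sqrt{D_l}\le\Big(2^{l+1}+\sum_{j<l}2^j\,2^{(l-j)/2}\Big)\sqrt{e_l}\le5\cdot2^l\sqrt{e_l}.$$
On block $l\ge1$ we have $\sigma\preceq\lambda_{q+1}I$ with $q=2^{l-1}$, so $f(D_l,\sigma)\le C\sqrt{w_q\,q\eta_q}$. Put $e=4e_0$. Monotonicity, subadditivity and $f(X',\sigma)\le1$ now give
$$F(X',\sigma)\le F(X+ev_1v_1^\dagger,\sigma)+C\Phi.\tag{4}$$

The top eigenvector needs more care, since subadditivity would cost $\sqrt e$. Let $G=\sqrt\sigma X\sqrt\sigma$ have largest eigenvalue $\mu$, with unit eigenvector $u$. Let $G_\perp$ be its compression to $v_1^\perp$, and let $s^2=\lambda_2+\dots+\lambda_m$. Then $\operatorname{Tr}\sqrt{G_\perp}\le s$, so interlacing gives $f(X,\sigma)\le\sqrt\mu+s$.

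Let $z$ be the component of $v_1$ orthogonal to $u$. Since $G\succeq\mu uu^\dagger$,
$$\mu\|z\|^2=\mu\big(1-|u^\dagger v_1|^2\big)\le\operatorname{Tr}G_\perp\le s^2.$$
Also $v_1v_1^\dagger\preceq2uu^\dagger+2zz^\dagger$. Hence the increment $g=f(X+ev_1v_1^\dagger,\sigma)-f(X,\sigma)$ satisfies
$$g\le\sqrt{\mu+2e}-\sqrt\mu+\sqrt{2e}\,\|z\|.$$
It follows that $g\le2\sqrt{2e}$ and $g\sqrt\mu\le e+s\sqrt{2e}$. The increment of $F$ is therefore at most
$$2(\sqrt\mu+s)g+g^2\le10e+6s\sqrt{2e}.$$
Finally, $s^2\le\sum_{q<m}w_q$, so $s\sqrt{\eta_1}\le\Phi$. Together with (4), this proves the lemma. $\square$

**Proof of Theorem 2.** On the event of Lemma 1, Lemma 3 applies to $\hat X$ and $\rho^{(m)}$. It remains to bound the effect of truncation. We have $f(\rho^{(m)},\sigma)=f(\rho,\sigma^{(m)})$, so
$$0\le f(\rho,\sigma)-f(\rho^{(m)},\sigma)\le\Big(\sum_{i>m}\lambda_i\Big)^{1/2}\le\sum_{m\le q<r}\sqrt{w_q}.$$
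If the last sum is nonempty, then $2m\eta_{2m}>1$ by the choice of $m$. In that case $q\eta_q>1/3$ for all $q\ge m$, which gives the stated bound. $\square$

### D. Sample Complexity

**Theorem 4.** *For every target of rank $r$,*
$$t=O\big(dr^2(r+\log(1/\delta))/\varepsilon^4\big)$$
*copies give error at most $\varepsilon$ with probability $1-\delta$. Moreover, the upper bound in (2) holds.*

**Proof.** Since $w_q\le1$, the sum in Theorem 2 is dominated by a geometric series. Its total is $O\big([dr^2(r+\log(1/\delta))/t]^{1/4}\big)$. For the stated $t$ we also have $\eta_1=O(\varepsilon^2)$, which proves the first claim.

For the second claim, take $\delta=1/3$ and $t=\lfloor T_\sigma(\varepsilon)\rfloor$, so that $\eta_1=O(\varepsilon)$. For each $q$, either $w_q<\varepsilon^2$ or $w_q\,q\eta_q=O(\varepsilon^2)$. There are $O(\log2r)$ terms, so the error is $O(\varepsilon\log2r)$. Now rescale $\varepsilon$. $\square$

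If changing the measurement setting is costly, the worst-case rate can also be reached with only $O(r^3/\varepsilon^4)$ settings. To do so, apply the importance sampling of Refs. [3, 4] to the whole support of $\sigma$ at once.

Let $A_P$ and $X$ be the compressions of $P$ and $\rho$ to that support. Draw $P$ with probability $\pi_P=\|A_P\|_F^2/(dr^2)$, and measure it $\lceil1/(d\pi_P)\rceil$ times, with average outcome $\bar b$. This uses at most $d+1$ copies in expectation. The matrix $\bar bA_P/(d\pi_P)$ has mean $X$, and its expected squared Frobenius norm is at most
$$\frac{r^2}{d}\sum_P\big[\operatorname{Tr}(P\rho)^2+d\pi_P\big]\le2r^2.$$
Average $Cr^3/\varepsilon^4$ such matrices, and project in Frobenius norm onto the positive matrices of trace at most one. With probability $2/3$, the result $X'$ satisfies $\|X'-X\|_{\rm tr}\le\varepsilon^2/4$. This suffices, since $|f(X',\sigma)-f(X,\sigma)|\le f(|X'-X|,\sigma)\le\varepsilon/2$.

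## III. Lower Bounds

Could an adaptive protocol estimate the fidelity without learning the relevant block of $\rho$? We show that this can save only logarithmic factors.

**Theorem 5 (Imprecise formulation).** *For a target with typical eigenvectors, every adaptive Pauli protocol needs about $T_\sigma(\varepsilon)$ copies.*

The proof has four steps:

1. We join a spectrum of small rank to a nearly uniform one, by a path along which the first $k$ moments are constant.
2. We show that any unitarily invariant polynomial changes along this path only through a derivative of order $k+1$.
3. We bound that derivative for the outcome probabilities of an adaptive experiment.
4. We place these spectra in a subspace on which all Pauli operators are small.

In Lemmas 6 and 8, constants may depend on a parameter $\theta\in(0,1/2)$.

**Lemma 6.** *There are constants $\gamma,C_1>0$ with the following property. Let $k\ge2$, $N\ge C_1k^8$ and $h=\gamma/k^2$. Then there is a continuous, piecewise smooth path $a:[0,1]\to[0,1]^N$ such that:*

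1. *$\sum_ia_i(s)^j$ is independent of $s$ for $j=1,\dots,k$, and $\sum_ia_i(s)\le(1+\theta)hN$;*
2. *at most $\theta N$ entries of $a(0)$ are nonzero;*
3. *at least $(1-\theta)N$ entries of $a(1)$ equal $h$;*
4. *$\sum_i\int_0^1|a_i'(s)|\,ds\le N^3$.*

**Proof.** Put $\beta=\theta/4$, $\gamma=\beta^3$ and $J=[\beta^2/k^2,1]$.

*Two measures.* By the extremal growth of Chebyshev polynomials, every polynomial $g$ of degree less than $k$ satisfies
$$|g(h)|\le\cosh\Big(k\log\frac{1+\beta/k}{1-\beta/k}\Big)\max_J|g|\le\cosh(3\beta)\max_J|g|\le(1+\beta)\max_J|g|.$$
By the Hahn–Banach theorem, there is a signed measure $\omega=\omega_+-\omega_-$ on $J$, of total variation at most $1+\beta$, with $\int g\,d\omega=g(h)$ for all these $g$. Taking $g=1$ gives $\omega_-(J)\le\beta/2$.

Let $d\nu_\pm=(h/y)\,d\omega_\pm(y)$. Taking $g=y^{j-1}$ gives
$$\int y^j\,d\nu_+=h^j+\int y^j\,d\nu_-\qquad(1\le j\le k).$$
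Since $h/y\le\beta$ on $J$, we have $\nu_+(J)\le2\beta$ and $\nu_-(J)\le\beta$.

Let $\mu_1$ be $\nu_-$ plus a unit atom at $h$, divided by $1+\nu_-(J)$. Let $\mu_0$ be $\nu_+/(1+\nu_-(J))$, completed to a probability measure by an atom at $0$. These measures share their first $k$ moments, and their mean is at most $(1+\beta)h$. Also $\mu_0\{0\}\ge1-2\beta$ and $\mu_1\{h\}\ge1-\beta$.

*An approximate path.* Reserve $kM$ entries, where $M=\lfloor\beta hN/k\rfloor$. For each remaining entry, draw a starting value from $\mu_0$ and a final value from $\mu_1$, all independently. Move these entries one at a time, linearly, from their starting values to their final values.

Let $e_j(s)$ be the change, since $s=0$, in the sum of $\mathsf T_j(1-2a_i)$ over these entries, where $\mathsf T_j$ is the $j$th Chebyshev polynomial. Completed moves contribute independent increments of mean zero and size at most $2$. By Kolmogorov's maximal inequality and Chebyshev's inequality, the following hold together with positive probability when $C_1$ is large:

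- $|e_j(s)|\le9\sqrt{kN}$ for all $s$ and all $j\le k$;
- at most $3\beta N$ starting values are nonzero, and their sum is at most $(1+2\beta)hN$;
- at most $2\beta N$ final values differ from $h$.

Fix such a draw. Since $M\ge\beta^4N/(2k^3)$ and $N\ge C_1k^8$, we have
$$\sum_{j\le k}|e_j|/j\le18k\sqrt N\le M/4.$$

*Exact correction.* Define $\alpha_j=\alpha_j(s)$ by
$$\exp\Big(\frac2M\sum_{j\le k}\frac{e_jz^j}j\Big)=1+\sum_{j\ge1}\alpha_jz^j.$$
Then $\sum_j|\alpha_j|\le\exp(1/2)-1<1$. Consider the palindromic polynomial
$$R(z)=1+\alpha_1z+\dots+\alpha_kz^k+\alpha_{k-1}z^{k+1}+\dots+z^{2k}.$$
The real function $e^{-ik\phi}R(e^{i\phi})$ differs from $2\cos k\phi$ by less than $2$. It therefore has a zero $\phi_l$ in each interval $((l-1)\pi/k,\,l\pi/k)$, for $l=1,\dots,k$. Hence
$$R(z)=\prod_{l=1}^k(1-2z\cos\phi_l+z^2).$$
The zeros are simple, so they depend smoothly on the coefficients. Comparing logarithms up to order $z^k$ gives $\sum_l\cos j\phi_l=-e_j/M$ for $j\le k$.

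Give the reserved entries the values $(1-\cos\phi_l)/2$, each repeated $M$ times. They cancel the errors $e_j$, so the first $k$ moments are constant. Since $kM\le\beta hN$, properties 1–3 follow.

During one move, each $\alpha_j$ with $j\le k$ is a polynomial of degree at most $k$ in $s$. So each reserved entry is either constant or takes every value at most $k$ times. Its variation during that move is thus at most $k$. The total length is at most $N(1+kN)\le N^3$. $\square$

Below, $E_{ab}$ denotes a matrix unit. Polynomials on Hermitian matrices are extended to all complex matrices.

**Lemma 7.** *Let $Z$ be a polynomial on $p\times p$ Hermitian matrices that is invariant under unitary conjugation. Let $\Lambda(s)=\operatorname{diag}(x_1(s),\dots,x_N(s),0,\dots,0)$, and suppose that $\operatorname{Tr}\Lambda(s)^j$ is constant for $j\le k$. Then, for any distinct indices $c_1,\dots,c_k>N$,*
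$$\frac{d}{ds}Z(\Lambda)=\sum_{i\le N}x_i'\,x_i^k\;D^{k+1}Z(\Lambda)\,[E_{ic_1},E_{c_1c_2},\dots,E_{c_ki}].$$

**Proof.** By invariance, $Z(X)=\Psi(\operatorname{Tr}X,\dots,\operatorname{Tr}X^p)$ for a polynomial $\Psi$. This identity extends to complex matrices. Put
$$X=\Lambda+z_0E_{ic_1}+z_1E_{c_1c_2}+\dots+z_kE_{c_ki},\qquad z=z_0z_1\cdots z_k.$$
Expand $\operatorname{Tr}X^j$ as a sum over closed walks. A contributing walk that leaves the diagonal must go round the cycle a whole number of times, and it can pause only at $i$. For $j>k$ exactly $j$ such walks go round once, and for $j\le k$ none does. Thus
$$\operatorname{Tr}X^j=\operatorname{Tr}\Lambda^j+\mathbf 1_{j>k}\,j\,x_i^{j-k-1}z+O(z^2).$$
The mixed derivative in the statement is therefore $\sum_{j>k}jx_i^{j-k-1}\partial_j\Psi$. Multiplying by $x_i'x_i^k$ and summing over $i$ gives $\sum_{j>k}\partial_j\Psi\cdot\frac d{ds}\operatorname{Tr}\Lambda^j$. This equals $dZ/ds$, because the terms with $j\le k$ vanish. $\square$

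We now apply the identity to an experiment. Let $V:\mathbb C^p\to\mathbb C^d$ be an isometry with $\|V^\dagger PV\|\le\kappa$ for all Pauli operators $P\ne I$. Suppose that
$$k\ge\max\{2,\log p\},\qquad C_1k^8\le N\le(1-\theta)p.$$
For $x>0$, rescale the path of Lemma 6 to $\Lambda(s)=(x/h)\operatorname{diag}(a(s),0,\dots,0)$. Let $\rho_0\succeq0$ satisfy
$$\operatorname{Tr}\rho_0=1-\operatorname{Tr}\Lambda\ge\theta,\qquad|\operatorname{Tr}P\rho_0|\le\tfrac12\operatorname{Tr}\rho_0\quad(P\ne I).\tag{5}$$
With $U$ a Haar-random $p\times p$ unitary, define the random state
$$\rho(s)=VU\Lambda(s)U^\dagger V^\dagger+\rho_0.\tag{6}$$

**Lemma 8.** *If $t\le c\,p^2/(x^2\kappa^2k^5)$, then the outcomes of any adaptive protocol on $t$ copies of $\rho(0)$ and on $t$ copies of $\rho(1)$ are within total variation distance $1/4$.*

**Proof.** We may fix the protocol's random seed and assume that it never measures $I$. For an outcome string $b\in\{\pm1\}^t$, the observable $P_\tau$ is determined by $b_1,\dots,b_{\tau-1}$. The probability of $b$ in the state $VXV^\dagger+\rho_0$ is
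$$L_b(X)=\prod_{\tau=1}^t\frac{1+b_\tau y_\tau(X)}2,\qquad y_\tau(X)=\operatorname{Tr}(V^\dagger P_\tau VX)+\operatorname{Tr}(P_\tau\rho_0).$$
The polynomial $Z_b(X)=\mathbb E_UL_b(UXU^\dagger)$ is invariant. We must bound $\sum_b|Z_b(\Lambda(1))-Z_b(\Lambda(0))|$.

Fix $s$ and $U$, put $X=U\Lambda(s)U^\dagger$, and define
$$B_\tau=\frac{b_\tau}{1+b_\tau y_\tau(X)}\;U^\dagger V^\dagger P_\tau VU.$$
By (5), $|y_\tau(X)|\le1-\theta/2$, so $\|B_\tau\|\le2\kappa/\theta$. When $b$ has law $L_b(X)$, the scalar factor has conditional mean zero. Hence the $B_\tau$ are Hermitian martingale differences, however the observables are chosen.

Since $L_b$ is a product of affine functions, the mixed derivative of $Z_b$ in Lemma 7 equals
$$\mathbb E_U\Big[L_b(X)\sum_{\tau_0,\dots,\tau_k\text{ distinct}}(B_{\tau_k})_{ic_k}\cdots(B_{\tau_1})_{c_2c_1}(B_{\tau_0})_{c_1i}\Big].$$
We may average this over all tuples of distinct indices $c_1,\dots,c_k>N$. Their number $Q$ is at least $(\theta p/2)^k$, once $C_1$ is large. Let $S_i$ denote the averaged inner sum.

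To handle the distinctness conditions, let $\zeta=2e^{i\phi}$, where $\phi$ has density $(1+\cos\phi)/2\pi$. Then $\mathbb E\zeta=1$ and $\mathbb E\zeta^j=0$ for $j\ge2$. Take independent copies $\zeta_\tau$ and $\zeta'_c$, and put
$$\Theta=\sum_\tau\zeta_\tau B_\tau,\qquad W=\sum_{c>N}\zeta'_cE_{cc}.$$
Every term with a repeated index has expectation zero. Therefore
$$S_i=\frac1Q\,\mathbb E_{\zeta,\zeta'}\big[\Theta(W\Theta)^k\big]_{ii},\qquad|S_i|\le\Big(\frac4{\theta p}\Big)^k\,\mathbb E_\zeta\|\Theta\|^{k+1}.\tag{7}$$

The matrix Azuma inequality [19, Theorem 7.1] states that a sum of $t$ Hermitian $p\times p$ martingale differences, each of norm at most $B$, has norm at least $u$ with probability at most $2p\exp(-u^2/(8tB^2))$. For fixed $\zeta$, apply it to $\sum_\tau(\operatorname{Re}\zeta_\tau)B_\tau$ and to $\sum_\tau(\operatorname{Im}\zeta_\tau)B_\tau$. Integrating the tails gives
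$$\sum_bL_b(X)\,\|\Theta\|^{k+1}\le p\,\big(C\kappa\sqrt{tk}\big)^{k+1}.\tag{8}$$

The entries of $\Lambda(s)$ are at most $x/h$, and the path has length at most $N^3x/h$. Integrating Lemma 7 along it, and using (7) and (8), we obtain
$$\sum_b|Z_b(\Lambda(1))-Z_b(\Lambda(0))|\le p^5\Big(\frac{C\,x\,k^{5/2}\kappa\sqrt t}{p}\Big)^{k+1}.$$
For small $c$ the bracket is at most $e^{-6}$. Since $k\ge\log p$, the right side is then at most $e^{-6}$. $\square$

Call a basis $v_1,\dots,v_d$ *hidden* if
$$\|V^\dagger PV\|^2\le K(p+\log d)/d\tag{9}$$
whenever $P\ne I$ and the columns of $V$ are $p$ consecutive basis vectors. Here $K$ is a large absolute constant.

**Lemma 9.** *A Haar-random basis is hidden with probability at least $1-1/d$.*

**Proof.** On the unit sphere, the function $v\mapsto v^\dagger Pv$ is $2$-Lipschitz and has mean zero. By Lévy's lemma, its modulus exceeds $u$ with probability at most $2e^{-cdu^2}$. Take $u^2=K(p+\log d)/(4d)$. Apply the union bound over a $1/4$-net with $9^{2p}$ points, the $d^2$ Pauli operators, and the at most $d^2$ intervals of indices. $\square$

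**Theorem 10 (Precise version of Theorem 5).** *Let $d$ be sufficiently large, let $\sigma$ have a hidden eigenbasis, and let $\varepsilon\le1/20$.*

*(a) We have $t^*(\sigma,\varepsilon)\ge cd/(\varepsilon^2\log d)$.*

*(b) For every $q<r$ with $w_q\ge C\varepsilon^2$,*
$$t^*(\sigma,\varepsilon)\ge\frac{c\,d\,q^3w_q^2}{\varepsilon^4\,(1+q^{-1}\log d)\,\log^5(2q)}.$$

*(c) Suppose that $\sigma$ has $r$ equal nonzero eigenvalues. Fix $\theta\in(0,1/12)$ and let $r\ge r_0(\theta)$. Distinguishing $F(\rho,\sigma)\ge1-6\theta$ from $F(\rho,\sigma)\le4\theta$ with probability $2/3$ requires*
$$t\ge\frac{c(\theta)\,d\,r^3}{(1+r^{-1}\log d)\,\log^5r}$$
*copies, even if $\rho$ lies in the support of $\sigma$.*

Parts (a) and (b), together with Lemma 9, give the lower bound in (2).

**Proof.** By (9), $|v_i^\dagger Pv_i|\le\kappa_1:=\sqrt{K(1+\log d)/d}\le1/2$ for $P\neq I$. So every positive matrix that is diagonal in this basis meets the second condition in (5).

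Suppose that two diagonal states satisfy $\|\rho-\rho'\|_{\rm tr}\le2y$. Then any one measurement has relative entropy at most $6y^2\kappa_1^2$ between them. By the chain rule and Pinsker's inequality, distinguishing them requires
$$t\ge\frac{cd}{y^2\log d}.\tag{10}$$
For a set of indices $J$, let $\sigma_J$ denote $\sigma$ with the eigenvalues in $J$ deleted and the rest renormalized.

(a) The state $z\sigma_{\{d\}}+(1-z)v_dv_d^\dagger$ has $f=\sqrt{z(1-\lambda_d)}+\sqrt{(1-z)\lambda_d}$. Since $\lambda_d\le1/d\le1/16$, we have $dF/dz>2/5$ on $[1/4,1/2]$. Apply (10) to $z=1/4$ and $z=1/4+5\varepsilon$.

(b) If $q\ge2$ and $\lambda_{q/2+1}\ge8\lambda_{q+1}$, then $w_{q/2}\ge4w_q$, and the claim for $q/2$ implies the claim for $q$. We may therefore assume that $q=1$ or $\lambda_{q/2+1}<8\lambda_{q+1}$. Let $q_0$ be a large absolute constant.

*Case $q\le q_0$.* For $0\le y\le1/8$, consider the state
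$$yv_2v_2^\dagger+\tfrac12\sigma_{\{2,d\}}+(\tfrac12-y)v_dv_d^\dagger.$$
Its root fidelity $f(y)$ with $\sigma$ satisfies $f(0)\ge1/3$. Since $\lambda_d\le\lambda_2$,
$$f(y)-f(0)\ge\sqrt{\lambda_2}\,(\sqrt y-\sqrt2\,y)\ge\tfrac12\sqrt{\lambda_2y}.$$
Thus $y=49\varepsilon^2/\lambda_2$ changes $F$ by more than $2\varepsilon$. This value is at most $1/8$, because $\lambda_2\ge w_q/q_0\ge C\varepsilon^2/q_0$. Now (10) proves the claim.

*Case $q>q_0$.* Let the columns of $V$ be the $v_i$ with $i\in J=(q/2,q]$. The corresponding eigenvalues lie in $[\lambda,8\lambda]$, where $\lambda=\lambda_{q+1}$, and they sum to at most $1/2$. In (6), take
$$\theta=\tfrac1{100},\quad p=\tfrac q2,\quad N=\tfrac q4,\quad k=\lceil\log p\rceil,\quad x=\frac{9\varepsilon^2}{N^2\lambda}=\frac{144\,\varepsilon^2}{q\,w_q},$$
and $\rho_0=(1-\operatorname{Tr}\Lambda)\sigma_J$. We have $N\ge C_1k^8$ because $q_0$ is large. Also $\operatorname{Tr}\Lambda\le37\varepsilon^2/w_q\le1/2$.

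The root fidelity is the sum of $f(\rho_0,\sigma)\ge1/2$ and a contribution from $J$. The latter lies between $\sqrt\lambda\operatorname{Tr}\sqrt\Lambda$ and $\sqrt{8\lambda}\operatorname{Tr}\sqrt\Lambda$. At $s=1$ it is at least $0.99N\sqrt{\lambda x}$. At $s=0$, Cauchy–Schwarz bounds it by
$$\sqrt{8\lambda}\,\sqrt{\theta N\cdot(1+\theta)xN}\le0.29N\sqrt{\lambda x}.$$
So the fidelities of $\rho(0)$ and $\rho(1)$ are separated by at least $0.7N\sqrt{\lambda x}>2\varepsilon$, whatever the unitaries.

A successful estimator would therefore give total variation distance at least $1/3$. Lemma 8, with $\kappa$ from (9), proves the claim.

(c) Let $V$ span the support of $\sigma$. Take $p=r$, $N=\lfloor(1-\theta)r\rfloor$, $k=\lceil\log r\rceil$ and $\rho_0=\theta\sigma$. Choose $x$ so that $\operatorname{Tr}\Lambda=1-\theta$. Then $(1-\theta)/(1+\theta)\le xN\le1$.

By monotonicity, $F(\rho(1),\sigma)\ge(1-\theta)^2N^2x/r\ge1-6\theta$. By subadditivity and Cauchy–Schwarz, $f(\rho(0),\sigma)\le2\sqrt\theta$. Apply Lemma 8. $\square$

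For bounded rank, an explicit basis removes the factor $\log d$. Index the computational basis by $y\in\mathbb F_d$, and take
$$v_a(y)=d^{-1/2}(-1)^{\operatorname{tr}(y^7+ay)},\qquad a\in\mathbb F_d,$$
where $\operatorname{tr}$ is the field trace. A diagonal Pauli operator $P\ne I$ has $v_a^\dagger Pv_a=0$. For a nondiagonal $P$, this expectation is, up to a phase, a normalized character sum whose polynomial has degree five after using $\operatorname{tr}(z^2)=\operatorname{tr}z$. Weil's bound [20, Theorem 5.38] then gives $\kappa_1\le4/\sqrt d$. Part (a) and the first case of (b) use only $\kappa_1$. Hence the worst-case cost for each fixed rank $r\ge2$ is exactly $\Theta(d/\varepsilon^4)$.

Some condition on the eigenvectors is necessary. For the maximally mixed state on a stabilizer code, the importance sampling of Section II D uses $O(r^4/\varepsilon^4)$ copies, whatever $d$ is.

## IV. Certifying the Low-Rank Hypothesis

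One might hope to test cheaply whether compressed tomography applies before running it. As in Ref. [1], let $\rho_c$ be the part of $\rho$ outside its $r$ largest eigenvalues.

**Theorem 11.** *Let $C\log^8d\le r\le d/8$ and $\varepsilon\le1/5$. Any adaptive Pauli protocol that distinguishes $\rho_c=0$ from $\|\rho_c\|_{\rm tr}\ge\varepsilon$ with probability $2/3$ needs*
$$\Omega\Big(\frac{r^2d^2}{\varepsilon^2\log^5d}\Big)$$
*copies. Conversely, $O(r^2d^2/\varepsilon^2)$ copies suffice.*

**Proof.** Take a hidden basis, and let $V$ span $v_1^\perp$, so that $p=d-1$ and we may use $\kappa=1$. In (6), choose
$$\theta=\tfrac18,\quad N=4r,\quad k=\lceil\log d\rceil,\quad x=\frac{\varepsilon}{2r},\quad\rho_0=(1-\operatorname{Tr}\Lambda)v_1v_1^\dagger.$$
Then $\operatorname{Tr}\Lambda\le9\varepsilon/4\le1/2$. The state $\rho(0)$ has rank at most $r/2+1\le r$. The state $\rho(1)$ has at least $7r/2$ eigenvalues equal to $x$, so its tail has weight at least $5rx/2\ge\varepsilon$. Lemma 8 gives the lower bound.

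For the upper bound, Lemma 1 with $q=d$ gives $\|Y-\rho\|\le\varepsilon/(3r)$ from $O(r^2d^2/\varepsilon^2)$ copies. By Weyl's inequality, the sum of the $r$ largest eigenvalues of $Y$ is then within $\varepsilon/3$ of $1-\|\rho_c\|_{\rm tr}$. $\square$

## V. Conclusion

For typical eigenvectors, the cost of certifying an estimate with Pauli observables is governed by formula (1). A dyadic block of $q$ eigenvalues with weight $w\ge\varepsilon^2$ costs $dq^3w^2/\varepsilon^4$ copies, and the most expensive block sets the price. Adaptivity saves at most logarithmic factors, both here and in testing the low-rank hypothesis.

Several questions remain. We have not determined the logarithmic factors in (2). By analogy with Ref. [15], we expect that polynomial approximation improves on our estimator by a power of $\log r$. It would also be useful to have a formula that accounts for the eigenvectors, interpolating between stabilizer codes and random subspaces. Finally, Lemma 7 does not depend on the measurement model, so it may also yield lower bounds for measurements in local bases.
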